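# A short proof that compact positive symmetric kernels of spectral radius one define reversible Markov chains

Claude

*Autonomous unpublished manuscript*

Gaussian Markov transition models rest on a theorem of Wu and Noé: a compact integral operator on $L^2(\mathbb R^d)$ with spectral radius 1 and a continuous, strictly positive, symmetric kernel is the symmetrized propagator of a reversible Markov process. The substance of the theorem is the existence of a positive eigenfunction. Here, we obtain it from one convergent subsequence and one inequality. These produce two nonnegative functions that the operator exchanges, and their sum is the eigenfunction. No theorem on the existence of eigenvalues is invoked, and continuity of the kernel is not needed. The process runs in discrete time, and its symmetrized transition density equals the given kernel outside a null set of states. Two examples show that neither qualification can be removed.

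## I. INTRODUCTION

Wu and Noé [1] model molecular kinetics by fitting a positive symmetric kernel to simulation data. Their Theorem 1 guarantees that such a kernel describes reversible Markovian dynamics, provided that its operator is compact and has spectral radius 1. Once a positive eigenfunction with eigenvalue 1 is known, the dynamics is given by Doob's transform [2,3]. The task is therefore to find this eigenfunction.

The most general tool for this task is Perron–Frobenius theory [4], extended to infinite dimensions by Jentzsch [5] and by Krein and Rutman [6] (see Refs. 7 and 8 for recent treatments). Quoting it gives a brief argument, but leaves the whole difficulty inside the quoted theorem.

For symmetric kernels, the simplest proof known to us is the classical variational one (see Ref. 9, and Ref. 10 for matrices). Written out for an operator $\mathcal S$, it has three parts:

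(i) polarization gives the identity $\|\mathcal S\|=\sup_{\|u\|=1}|\langle u,\mathcal Su\rangle|$;

(ii) compactness turns a maximizing sequence into an eigenfunction with eigenvalue $\|\mathcal S\|$ or $-\|\mathcal S\|$;

(iii) the modulus of this eigenfunction is shown to be a maximizer, and hence an eigenfunction with eigenvalue $+\|\mathcal S\|$.

One can absorb (iii) into (ii) by taking moduli first, but (i) remains. Alternatively, one can avoid (i) by maximizing $\|\mathcal Su\|$ and passing through $\mathcal S^2$ [11]. As usually presented, that route ends in two cases for the sign of the eigenvalue, and (iii) remains.

In this paper, we remove both (i) and (iii). We maximize $\|\mathcal Su\|$ over nonnegative functions and obtain a pair $f,g\ge0$ that $\mathcal S/\|\mathcal S\|$ exchanges. Their sum cannot vanish, so it is a nonnegative eigenfunction with the required eigenvalue. The whole existence argument is about as long as part (ii) alone.

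The individual devices are classical. Paired eigenfunctions, and the passage from the iterated kernel to the original one, go back to Schmidt [12]. Nonnegative maximizers of the norm of a positive operator are studied by Howard and Schep [13] and by Kan [14]. The closest argument is the proof through $\mathcal S^2$ just mentioned [11]. Our contribution is only to combine these devices so that the other steps disappear. The original proof is in the supplement to Ref. 1, which we have not consulted, so our comparison is with the arguments above.

## II. SYMMETRIZED PROPAGATORS

Let $\mathcal L^2$ be the space of real square integrable functions on $\mathbb R^d$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The lag time $\tau$ is fixed and omitted from the notation. We consider a bounded operator

$$(\mathcal Su)(y)=\int s(x,y)\,u(x)\,\mathrm dx \tag{1}$$

on $\mathcal L^2$, where for each $u$ the integral converges absolutely for almost every $y$. The kernel is Borel measurable and satisfies

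$$0<s(x,y)=s(y,x)<\infty\qquad\text{for all }x,y\in\mathbb R^d. \tag{2}$$

We use three immediate properties of such an operator:

1. $|\mathcal Su|\le\mathcal S|u|$. If $u\ge0$ and $\|u\|\ne0$, the integral in (1) is strictly positive for every $y$.
2. $\langle\mathcal Su,v\rangle=\langle u,\mathcal Sv\rangle$. This is Fubini's theorem, which applies because $\langle\mathcal S|u|,|v|\rangle<\infty$.
3. The spectral radius $r(\mathcal S)$ satisfies $|\lambda|\le r(\mathcal S)\le\|\mathcal S\|$ for every eigenvalue $\lambda$, as it does for any bounded operator.

Let $\pi$ be a probability density with $0<\pi(x)<\infty$ everywhere. Let $p$ be a transition density, that is, a Borel function $p\ge0$ with $\int p(x,y)\,\mathrm dy=1$ for every $x$. Together they define a Markov chain $x_0,x_\tau,x_{2\tau},\dots$ with initial density $\pi$. This chain is *reversible with symmetrized propagator* $\mathcal S$ if

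$$\pi(x)\,p(x,y)=\pi(y)\,p(y,x),\qquad s(x,y)=\sqrt{\frac{\pi(x)}{\pi(y)}}\;p(x,y) \tag{3}$$

for all $x,y$ in a set $E$ whose complement has measure zero. The first identity is detailed balance, and integrating it shows that $\pi$ is stationary. The second is the defining relation, Eq. (3), of Ref. 1. The null set has no effect on the operator (1).

The theorem of Wu and Noé, with its continuity assumption omitted, reads as follows.

**Theorem 1.** *Suppose that the operator (1) is compact, that its kernel satisfies (2), and that $r(\mathcal S)=1$. Then there is a reversible Markov chain with symmetrized propagator $\mathcal S$.*

## III. PROOF OF THE THEOREM

### A. The eigenfunction

Put $\mathcal A=\mathcal S/\|\mathcal S\|$, and choose unit vectors $f_n$ with $\|\mathcal Af_n\|\to1$. By property 1, we may replace $f_n$ by $|f_n|$ and so assume $f_n\ge0$. By compactness, we may pass to a subsequence with $\mathcal Af_n\to g$. Then $g\ge0$ and $\|g\|=1$.

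Set $f=\mathcal Ag$, so that $f\ge0$ and $\|f\|\le1$. By property 2,

$$\|f_n-f\|^2\le2-2\langle f_n,\mathcal Ag\rangle=2-2\langle\mathcal Af_n,g\rangle\longrightarrow0. \tag{4}$$

Hence $\mathcal Af=\lim\mathcal Af_n=g$. Thus $\mathcal A$ exchanges $f$ and $g$, and it fixes $f+g$, which is nonzero because $f+g\ge g\ge0$.

It follows that $\|\mathcal S\|$ is an eigenvalue of $\mathcal S$, and property 3 gives $\|\mathcal S\|=r(\mathcal S)=1$. Therefore $\phi=(f+g)/\|f+g\|$ satisfies

$$\mathcal S\phi=\phi,\qquad\phi\ge0,\qquad\|\phi\|=1. \tag{5}$$

### B. The transition density

Fix a finite Borel representative of $\phi$, and let $E$ be the set of $x$ for which

$$\int s(x,y)\,\phi(y)\,\mathrm dy=\phi(x). \tag{6}$$

The complement of $E$ is null by (2) and (5), and $\phi>0$ on $E$ by property 1. Reset $\phi=1$ outside $E$, which changes no integral. Define

$$\pi=\phi^2,\qquad p(x,y)=\begin{cases}s(x,y)\,\phi(y)/\phi(x),&x\in E,\\ \pi(y),&x\notin E.\end{cases} \tag{7}$$

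Then $\pi$ is a positive probability density, and $p$ is a transition density by (6). For $x,y\in E$, the product $\pi(x)p(x,y)=\phi(x)s(x,y)\phi(y)$ is symmetric, which is the first identity in (3). Dividing it by $\phi(x)\phi(y)$ gives the second. This proves Theorem 1. □

*Remark 1.* If $s(x,\cdot)\in\mathcal L^2$ for every $x$, the left side of (6) is finite everywhere. Taking it as the representative of $\phi$ gives $E=\mathbb R^d$.

## IV. ERGODICITY

The molecular processes considered in Ref. 1 are also assumed to be ergodic with a unique stationary distribution. Although Theorem 1 does not list these properties, the chain (7) has them. This is a standard consequence of strict positivity [9], and we include a proof that reuses (4).

**Proposition 2.** *Under the assumptions of Theorem 1, the law of the chain with transition density (7) converges to $\pi$ in total variation, whatever the initial distribution. In particular, $\pi$ is its only stationary distribution.*

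*Proof.* By property 2, $\mathcal S$ maps the closed subspace $V=\{u:\langle u,\phi\rangle=0\}$ into itself. Let $\gamma\le1$ be its norm on $V$, and suppose that $\gamma=1$. Choose unit vectors $f_n\in V$ with $\|\mathcal Sf_n\|\to1$ and $\mathcal Sf_n\to g$. Then $g$ is a unit vector in $V$. The computation (4) gives $f_n\to\mathcal Sg$, so $\|\mathcal Sg\|=1$.

Since $g$ is orthogonal to $\phi>0$, its positive and negative parts $g_\pm$ are both nonzero. By property 1,

$$|\mathcal Sg|=|\mathcal Sg_+-\mathcal Sg_-|<\mathcal Sg_++\mathcal Sg_-=\mathcal S|g|$$

almost everywhere. Thus $1=\|\mathcal Sg\|<\|\mathcal S|g|\|\le1$, a contradiction. Hence $\gamma<1$.

Densities evolve under the $L^1$ contraction $(\mathcal P\rho)(y)=\int\rho(x)p(x,y)\,\mathrm dx$, and (7) gives $\mathcal P(\phi u)=\phi\,\mathcal Su$ for $u\in\mathcal L^2$. For $\rho=\phi u$, the Cauchy–Schwarz inequality yields

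$$\Big\|\mathcal P^k\rho-\pi\int\rho\,\Big\|_{L^1}\le\big\|\mathcal S^k\big(u-\langle u,\phi\rangle\phi\big)\big\|\le\gamma^k\|u\|. \tag{8}$$

Functions of the form $\phi u$ are dense in $L^1$, as one sees by restricting any $\rho\in L^1$ to the sets $\{|\rho|\le n\pi\}$. The linear maps $\rho\mapsto\mathcal P^k\rho-\pi\int\rho$ have norm at most 2 on $L^1$. The left side of (8) therefore tends to zero for every $\rho\in L^1$. Finally, every initial distribution has a density after one step. □

## V. APPLICATIONS AND EXAMPLES

### A. Gaussian Markov transition models

The models of Ref. 1 have kernels

$$s(x,y)=\frac1Z\sum_{i,j=1}^mW_{ij}\,\chi_i(x)\,\chi_j(y), \tag{9}$$

where the $\chi_i$ are Gaussian densities and $W\ne0$ is a symmetric matrix with nonnegative entries. The kernel satisfies (2), and the operator is compact because it has finite rank.

The argument of Sec. III A proves $r(\mathcal S)=\|\mathcal S\|>0$ without using the normalization $r(\mathcal S)=1$. Hence exactly one $Z>0$ makes the spectral radius 1. For this $Z$, Theorem 1 and Proposition 2 apply, and by Remark 1 the identities (3) hold at every pair of points.

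### B. Time must be discrete

In (9), take two distinct Gaussians with the same covariance, and let $W_{12}=W_{21}=1/2$ and $W_{11}=W_{22}=0$. Since $\|\chi_1\|=\|\chi_2\|$, the function $v=\chi_1-\chi_2$ satisfies

$$\mathcal Sv=-\frac{\|v\|^2}{4Z}\,v. \tag{10}$$

For a time-homogeneous reversible process in continuous time, the symmetrized propagator at lag $\tau$ is the square of the self-adjoint one at lag $\tau/2$, so it has no negative eigenvalue. The process in Theorem 1 of Ref. 1 must therefore be understood as a chain with time step $\tau$, even for Gaussian models.

### C. The null set is needed

Let $d=1$, $a(x)=1/(1+|x|)$, and $b(x,y)=\exp(-|x|(1+y^2))$. For $c>0$, consider

$$s(x,y)=c\,\big[a(x)a(y)+b(x,y)+b(y,x)\big]. \tag{11}$$

This kernel is bounded and continuous, and it satisfies (2). It is square integrable, because $a\in\mathcal L^2$ and $\iint b^2\,\mathrm dx\,\mathrm dy=\int(1+y^2)^{-1}\mathrm dy<\infty$. Thus $\mathcal S$ is Hilbert–Schmidt and hence compact. As in Sec. V A, we choose $c$ so that $r(\mathcal S)=1$.

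Let $\pi$, $p$, and $E$ be any triple satisfying (3), and put $\psi=\sqrt\pi$. For $x\in E$, integrating $\psi(x)p(x,y)=s(x,y)\psi(y)$ over $y$ gives

$$\psi(x)=\int s(x,y)\,\psi(y)\,\mathrm dy\ge c\,\langle a,\psi\rangle\,a(x). \tag{12}$$

Since $\langle a,\psi\rangle>0$ and $\int a=\infty$, we have $\int\psi=\infty$. But $s(0,y)\ge c$ for all $y$, so the integral in (12) diverges at $x=0$. As $\psi(0)$ is finite, $0\notin E$. The hypotheses of Ref. 1 thus do not always allow $E=\mathbb R^d$.

## VI. CONCLUSIONS

The proof of the theorem of Wu and Noé can be summarized as

$$f_n\ge0,\ \ \|\mathcal Sf_n\|\to1\quad\Longrightarrow\quad\mathcal Sf=g,\ \ \mathcal Sg=f\quad\Longrightarrow\quad\pi\propto(f+g)^2.$$

The classical variational proof is already short, so the saving is modest. The present one needs (i) no spectral, Jentzsch, or Krein–Rutman theorem, (ii) no identification of the operator norm with the supremum of the quadratic form, and (iii) no separate argument for the sign of the eigenvalue or of the eigenfunction. It uses symmetry in an essential way in (4), and it does not extend as it stands to nonreversible models.
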